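# Dissimilarity-based Subset Selection Is Sparse in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DS3 algorithm of Elhamifar, Sapiro and Sastry selects representatives of a dataset as the nonzero rows of the solution of a convex program. Existing guarantees that these rows are few require separated clusters, or a penalty so large that a single row survives. We show that noise can replace separation. Take an arbitrary configuration of $N$ points of bounded diameter and add Gaussian noise of effective dimension at least $C\log N$. With high probability, simultaneously over a wide range of the regularization parameter, the number of nonzero rows of every exact solution is within a polylogarithmic factor of its convex surrogate. The dimension is essential. On standard Gaussian data, the number of representatives drops from polynomial to polylogarithmic in $N$ at dimension $(2+o(1))\log N/\log\log N$. We also prove sparsity for arbitrary bounded dissimilarities after each row is shifted by a random amount of order $\varepsilon$. The loss is $\varepsilon^{-2}$ for the $\ell_\infty$ row norm and $\varepsilon^{-1}$ for the $\ell_2$ row norm, up to logarithms, and both exponents are optimal.

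## 1 Introduction

Summarizing a video, compressing a training set and identifying a switched system all require a few elements that can stand in for many. Dissimilarity-based Sparse Subset Selection (DS3) [1], [2] finds such elements by convex programming. It minimizes an encoding cost plus the sum of the row norms of an assignment matrix, and it returns every row that is not zero.

The method has no rounding step, so it is useful only if the exact minimizer has few nonzero rows. A small sum of row norms does not imply this, since the mass can be spread over many rows. In this paper, we bound the number of representatives that DS3 returns, without assuming that the data form clusters. Guarantees in high-dimensional statistical settings were left as an open direction in [1], and we find that high dimension is itself a cause of sparsity.

### 1.1 Prior Work on Convex Subset Selection

Earlier results fall into three groups.

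The first group proves integrality under separation. Deterministic conditions appear in [1], [2], and points drawn from disjoint balls are treated in [3], [4], [5]. Del Pia and Ma [5] correct a claim of [4] and point out the lack of theory for overlapping mixtures. In the other direction, Ahn et al. [6] analyze the gap of the $k$-median relaxation on uniform planar points as $k\to\infty$. These results do not bound the support of a fractional solution.

The second group constructs sparse *approximate* solutions by rounding [7], sampling [8], or stopping a greedy method early [9]. They change the algorithm and do not describe the minimizer.

The third group concerns exact minimizers of other programs. The nonparametric maximum likelihood estimator of a Gaussian mixture has polylogarithmically many atoms in dimension one [10], in fixed dimension after random reweighting [11], and in fixed dimension without it [12]. These results use the analytic Gaussian kernel, and their bounds grow exponentially with the dimension. For DS3 the kernel is not smooth, the dissimilarities may be arbitrary, and dimension helps.

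Our perturbation models follow smoothed analysis [13], in particular the principle that few items lie near a dual threshold when costs are random [14]. Our counting lemma adapts Maurey's sampling method, as used for margin bounds in [15], and we combine it with a Peierls-type count of preimages. The geometric mechanism is known as *hubness* [16]: in high dimension, a point with slightly less noise is closer to all other points at once.

### 1.2 Paper Contributions

– We prove that unmodified DS3 is sparse on noisy high-dimensional data (Theorem 3). The underlying points are arbitrary, so the result covers overlapping mixtures and noisy manifolds. To our knowledge, it is the first such guarantee without cluster structure.

– We locate the dimension at which sparsity sets in for Gaussian data, including the leading constant (Theorem 4). Below it, every solution has $N^{\Omega(1)}$ representatives.

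– We show that small random row offsets make DS3 sparse for every bounded dissimilarity matrix, and we determine the optimal dependence on their size (Theorems 1 and 2).

– We deduce that, for the $\ell_\infty$ row norm, the unrounded output has $k\,\mathrm{polylog}\,N$ elements and encodes the data as well as the best $k$ elements (Corollary 1).

## 2 Dissimilarity-based Sparse Subset Selection (DS3)

### 2.1 Problem Statement

Let $D\in\mathbb R^{M\times N}$, with rows $d_i$ and $M\ge2$, hold the dissimilarities between $M$ sources and $N$ targets. Fix $p\in[2,\infty]$ and let $1/p+1/q=1$. DS3 solves

$$\min_Z\ \lambda\|Z\|_{1,p}+\langle D,Z\rangle\quad\text{s.t.}\quad \mathbf 1^\top Z=\mathbf 1^\top,\ Z\ge0, \tag{1}$$

where $\lambda>0$ and $\|Z\|_{1,p}=\sum_i\|z_i\|_p$ is the sum of the row norms. The choices made in [1] are $p=2$ and $p=\infty$. The *representatives* form the set $\mathcal R(Z)=\{i:z_i\ne0\}$, and $K(Z)=|\mathcal R(Z)|$.

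Throughout, $C$ and $c$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

### 2.2 Measuring Sparsity

We always have $\|Z\|_{1,\infty}\le K(Z)$, with equality when $Z$ is binary. Our goal is a reverse inequality. For a scale $B>0$ of the dissimilarities, let

$$\kappa_B(Z)=\min\{\|Z\|_{1,\infty},\ N(B/\lambda)^q\}.$$

The first term is the fractional number of representatives. The second is a constant when $\lambda$ is a fixed fraction of $BN^{1/q}$.

For $p=\infty$, a bound on $K(Z)$ also yields an approximation guarantee. Let $\mathrm{cost}(S)=\sum_j\min_{i\in S}d_{ij}$ and $k=\lfloor\|Z\|_{1,\infty}\rfloor$. Comparing a solution $Z$ with binary assignments in (1) gives

$$\mathrm{cost}(\mathcal R(Z))\le\langle D,Z\rangle\le\min_{|S|\le k}\mathrm{cost}(S). \tag{2}$$

## 3 Theoretical Analysis

We first treat arbitrary dissimilarities, then noisy point clouds, and finally the effect of the dimension. All proofs are in the Appendix.

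### 3.1 Arbitrary Dissimilarities

Let $\bar D\in[0,1]^{M\times N}$ be arbitrary, let $0<\varepsilon\le1$, and set

$$d_{ij}=\bar d_{ij}-\varepsilon\xi_i, \tag{3}$$

where the $\xi_i$ are independent exponential variables of mean one.

**Theorem 1.** *Consider (1) with the dissimilarities (3).*

*(a) With probability at least $1-1/(MN)$, every solution for every $0<\lambda\le N^{1/q}$ satisfies*
$$K(Z)\le C\,\varepsilon^{-2}\,\kappa_1(Z)\log^3(2MN/\varepsilon).$$

*(b) If $p=2$ and $\lambda\le\sqrt N$ is fixed, the largest value of $K(Z)$ over all solutions has expectation at most $CN/(\varepsilon\lambda^2)$.*

When $\lambda$ is a fixed fraction of $\sqrt N$, the bound in (b) is $O(1/\varepsilon)$, whatever the sizes of the two sets. Neither exponent can be improved, and the offsets cannot be omitted.

**Theorem 2.** *Let $\varepsilon\le1/2$. There is $\bar D\in\{0,1\}^{M\times N}$, with $\varepsilon^{-2}\le M\le2\varepsilon^{-2}$ and $N=M^4$, such that for $\lambda=N^{1/q}/4$, with probability at least $1-\varepsilon^2$, every solution satisfies*
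$$K(Z)\ge\frac{c}{(\varepsilon\log(1/\varepsilon))^{2}}\ \ \text{if }p=\infty,\qquad K(Z)\ge\frac{c}{\varepsilon\log(1/\varepsilon)}\ \ \text{if }p=2.$$
*Here $\kappa_1(Z)\le16$. Without offsets, $K(Z)\ge cM$ in both cases.*

### 3.2 Identical Source and Target Sets

High-dimensional data supply their own offsets. Let the sources and the targets both be

$$x_i=\bar x_i+\Sigma^{1/2}g_i\in\mathbb R^n,\qquad i=1,\dots,N,\quad N\ge3,$$

and let $d_{ij}=\|x_i-x_j\|_2^2$. The $\bar x_i$ are arbitrary points of diameter at most $\Delta$, and the $g_i$ are independent standard Gaussian vectors. We choose units so that the largest eigenvalue of $\Sigma$ is one. The *effective dimension* is $r=\operatorname{tr}\Sigma^2$, which equals $n$ for isotropic noise. Put

$$L=\log N,\qquad B=\Delta^2+\sqrt{rL},\qquad \Gamma=L+\Delta^2\sqrt{L/r}.$$

**Theorem 3.** *Assume $r\ge C(L+\Delta\sqrt L)$. With probability at least $1-1/N$, every solution of (1), for every $\lambda$ with*
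$$C\,\Gamma\,(\operatorname{tr}\Sigma+\Delta^2)\le\lambda\le BN^{1/q}, \tag{4}$$
*satisfies $K(Z)\le C\,\Gamma^2L^3\,\kappa_B(Z)$. In particular, if $r\ge CL$ and $\Delta^4\le rL$, then*
$$\|Z\|_{1,\infty}\le K(Z)\le C\,\|Z\|_{1,\infty}\log^5N.$$

**Remark 1.** The bound is simultaneous in $\lambda$, so $\lambda$ may be tuned on the data. The lower end of (4) is about $\Gamma$ times the largest dissimilarity. For comparison, DS3 selects all $N$ points when $\lambda$ is below the smallest off-diagonal dissimilarity [1]. If $\Delta^2\le c\operatorname{tr}\Sigma$, the theorem also holds for unsquared distances, scaled as $d_{ij}=\sqrt{8\operatorname{tr}\Sigma}\,\|x_i-x_j\|_2$.

**Corollary 1.** *Let $p=\infty$ and $k=\lfloor\|Z\|_{1,\infty}\rfloor$.*

*(a) In the last case of Theorem 3, DS3 returns at most $Ck\log^5N$ representatives, whose cost is at most that of the best $k$ points.*

*(b) For any $\bar D\in[0,1]^{M\times N}$ and $0<\delta\le1$, run DS3 on (3) with $\varepsilon=\delta/(2\log MN)$ and $\lambda\le N$. With probability at least $1-2/(MN)$, it returns at most $Ck\delta^{-2}\log^5(2MN/\delta)$ representatives. Their cost under $\bar D$ exceeds that of the best $k$ sources by at most $\delta N$.*

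Both parts follow from (2) and the theorems. For (b), note that $\varepsilon\max_i\xi_i\le\delta$ with probability at least $1-1/(MN)$.

### 3.3 Dimension Effect

**Theorem 4.** *Fix $p\in\{2,\infty\}$, $0<\ell\le1/4$ and $0<\eta\le1$. Let $x_1,\dots,x_N$ be independent standard Gaussian vectors in $\mathbb R^n$, let $d_{ij}=\|x_i-x_j\|_2^2$, and let $\lambda=\ell N^{1/q}$. There are constants $C_\ell$ and $n_0$, depending only on $\ell$, such that the following hold with probability tending to one as $N\to\infty$.*

*(a) If $(2+\eta)\dfrac{\log N}{\log\log N}\le n\le\log^2N$, every solution has $K(Z)\le C_\ell\log^{15}N$.*

*(b) If $n_0\le n\le(2-\eta)\dfrac{\log N}{\log\log N}$, every solution has $K(Z)\ge N^{\eta/100}$.*

For larger $n$, Theorem 3 applies on its range of $\lambda$.

**Remark 2.** The ideal representatives of a Gaussian lie at a constant distance from its mean, while the smallest norm in the sample is roughly $\sqrt n\,N^{-1/n}$. These two scales meet at the threshold. Below it, many points lie at the ideal distance, and DS3 gains by spreading over them. Above it, no point does, and DS3 concentrates on a few hubs.

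## 4 Conclusion

We bounded the number of representatives in exact solutions of DS3 without assuming clusters. The program can fail to be sparse on worst-case matrices and on low-dimensional Gaussian data. Small row offsets, or noise in logarithmically many dimensions, make it sparse. Our results do not assert integrality, and we have not optimized the logarithmic factors. The exact growth exponent of $K(Z)$ in fixed dimension remains open.

## References

[1] E. Elhamifar, G. Sapiro and S. S. Sastry, "Dissimilarity-based sparse subset selection," arXiv:1407.6810, 2014.

[2] E. Elhamifar, G. Sapiro and R. Vidal, "Finding exemplars from pairwise dissimilarities via simultaneous sparse recovery," *NIPS*, 2012.

[3] A. Nellore and R. Ward, "Recovery guarantees for exemplar-based clustering," arXiv:1309.3256, 2013.

[4] P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward, "Relax, no need to round: integrality of clustering formulations," *ITCS*, 2015.

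[5] A. Del Pia and M. Ma, "k-median: exact recovery in the extended stochastic ball model," arXiv:2109.02547, 2021.

[6] S. Ahn, C. Cooper, G. Cornuéjols and A. Frieze, "Probabilistic analysis of a relaxation for the k-median problem," *Math. Oper. Res.*, 1988.

[7] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," *STOC*, 1992.

[8] R. J. Lipton and N. E. Young, "Simple strategies for large zero-sum games with applications to complexity theory," *STOC*, 1994.

[9] G. Cheng, A. Askari, K. Ramchandran and L. El Ghaoui, "Greedy Frank-Wolfe algorithm for exemplar selection," arXiv:1811.02702, 2018.

[10] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244, 2020.

[11] H. Jiang, "Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures," arXiv:2610.01088, 2026.

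[12] Y. Han, Y. Shen and Y. Wu, "Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions," arXiv:2610.40566, 2026.

[13] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms," *J. ACM*, 2004.

[14] R. Beier and B. Vöcking, "Probabilistic analysis of knapsack core algorithms," *SODA*, 2004.

[15] R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee, "Boosting the margin," *Ann. Statist.*, 1998.

[16] M. Radovanović, A. Nanopoulos and M. Ivanović, "Hubs in space: popular nearest neighbors in high-dimensional data," *JMLR*, 2010.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

## Appendix: Proofs of Theoretical Results

The upper bounds rest on the following idea. Every representative makes a dual constraint tight. If we slightly improve a subset $U$ of the representatives, exactly those constraints become violated, so $U$ can be recovered from a short description of the dual vector. The improvement costs only a factor $2^{|U|}$ in probability. Hence there cannot be many choices of $U$.

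We use the inequalities of Hoeffding, Hanson–Wright and Vapnik–Chervonenkis (VC) in their standard forms [17].

### A. A General Sparsity Criterion

**Lemma 1.** *There is $\alpha\in\mathbb R^N$ such that $\mathbf 1^\top\alpha$ is the optimal value of (1) and the vectors $w_i=(\alpha-d_i)_+$ satisfy $\|w_i\|_q\le\lambda$. For any such $\alpha$, any solution $Z$ and any representative $i$:*

- *$\|w_i\|_q=\lambda$;*
- *$\alpha_j\ge d_{ij}$ whenever $z_{ij}>0$;*
- *$z_{ij}=\|z_i\|_p(w_{ij}/\lambda)^{q-1}$ whenever $p<\infty$ or $w_{ij}>0$.*

*Proof.* Existence is strong duality. For feasible $Z$, the objective minus $\mathbf 1^\top\alpha$ equals

$$\sum_i\big(\lambda\|z_i\|_p-\langle\alpha-d_i,z_i\rangle\big). \tag{5}$$

Each term is nonnegative by Hölder's inequality, so each vanishes at a solution. The claims are the conditions for equality. ∎

We consider two cases. In the *plain case*, set $\tilde D=D$ and $\mu_0=0$. In the *square case*, where $M=N$ and $0=d_{jj}\le d_{ij}$, let $\tilde D$ be $D$ with its diagonal replaced by $+\infty$, and set $\mu_0=\max_{ij}d_{ij}+2B$.

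Let $m_j=\min_i\tilde d_{ij}$. We say that $D$ has *spread $B$* if $\tilde d_{ij}\le m_j+B$ for all finite entries of every row that is a representative for some $\lambda$.

**Lemma 2.** *Let $D$ have spread $B$, let $\lambda\le BN^{1/q}$, and let $Z$ be a solution.*

*(a) If $p<\infty$ or $\|Z\|_{1,\infty}>1$, then $\alpha_j\le m_j+2B$ for all $j$.*

*(b) Let $\|Z\|_{1,\infty}>1$ and $\tilde\alpha_j=\max(\alpha_j,m_j)$. Then $\|(\tilde\alpha-\tilde d_i)_+\|_q$ is at most $\lambda$ for all $i$, and at least $\lambda-\mu_0$ for representatives. Moreover,*
$$\tilde\alpha_j=\min_{l\in S}\tilde d_{lj}-b+u_j,$$
*where $b\in\{0,B\}$, $u\ge0$, $|S|\le s$ and $\|u\|_q^q\le s\lambda^q$, for an integer $s\le C\kappa_B(Z)\log(2N)$.*

*Proof.* (a) Each column $j$ has a representative $l$ with $w_{lj}\le\lambda N^{-1/q}$. For $p<\infty$, the contrary would give $1=\sum_lz_{lj}>N^{-1/p}\sum_l\|z_l\|_p\ge1$. For $p=\infty$, some representative has $z_{lj}<\|z_l\|_\infty$, and then $w_{lj}=0$. Thus $\alpha_j\le d_{lj}+B\le m_j+2B$.

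(b) Raising $\alpha_j$ to $m_j$ changes no $(\alpha_j-\tilde d_{ij})_+$. By (a), removing the diagonal lowers a norm by at most $\mu_0$. This proves the first claim. We give one decomposition for each term in $\kappa_B$.

Let $k=\|Z\|_{1,\infty}$. Draw $\lfloor k\log N\rfloor+1$ rows independently with probabilities $\|z_i\|_\infty/k$. A draw has $z_{ij}>0$ with probability at least $1/k$. Hence some outcome $S_0$ contains such a row for every $j$. In the square case, add a row attaining $m_j$ for each $j\in S_0$. Call the resulting set $S$ and take $b=0$. Then $u_j=\max_{l\in S}(\tilde\alpha_j-\tilde d_{lj})\ge0$, and $\|u\|_q^q\le|S|\lambda^q$.

Alternatively, let $S$ consist of two representatives and take $b=B$. Then $0\le u_j\le3B$, so $\|u\|_q^q\le9N(B/\lambda)^q\lambda^q$. ∎

**Lemma 3.** *Fix $a_1,\dots,a_M\in[-\infty,\infty)^N$, a level $\lambda>0$, a margin $0<\gamma\le1$, and $s\ge1$. Consider the sets $U\subseteq\{1,\dots,M\}$ for which some $u\ge0$ with $\|u\|_q^q\le s\lambda^q$ satisfies*
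$$\|(u+a_i)_+\|_q\le\lambda\ \ (i\notin U),\qquad\|(u+a_i)_+\|_q\ge(1+\gamma)\lambda\ \ (i\in U).$$
*There are at most $\exp\big(Cs\gamma^{-2}\log^2(2MNs/\gamma)\big)$ of them.*

*Proof.* Scale so that $\lambda=1$, and round $u$ down to multiples of $\gamma/(2N)$. Put $v_{ij}=(u_j+a_{ij})_+$ and $F_i=\sum_jv_{ij}^q$. Then $F_i\le1$ off $U$ and $F_i\ge1+\gamma/2$ on $U$.

Let $\phi_{ij}=v_{ij}^q-(a_{ij})_+^q\ge0$. Since $1\le q\le2$,

$$\phi_{ij}\le v_{ij}^q\min(1,qu_j/v_{ij})\le2(u_jv_{ij})^{q/2}.$$

Include each column $j$ in a set $T$ independently with probability $\pi_j=\min(1,hu_j^q)$, where $h=600/\gamma^2$. The estimate

$$\hat F_i=\|(a_i)_+\|_q^q+\sum_{j\in T}\phi_{ij}/\pi_j$$

has mean $F_i$ and variance at most $\sum_{0<\pi_j<1}\phi_{ij}^2/\pi_j\le4F_i/h$.

Declare $i\in U$ when $\hat F_i>1+\gamma/4$. The distance from $F_i$ to this threshold is at least $\gamma/4$ off $U$, and at least $\gamma F_i/6$ on $U$. By Chebyshev's inequality, the test errs with probability at most $1/4$.

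Take the majority of $k=\lceil8\log(4M)\rceil$ independent copies. By Hoeffding's inequality, it is correct for all rows with probability at least $3/4$. Since $\mathbb E|T|\le hs$, the copies use at most $2khs$ columns with probability at least $1/2$. Some outcome has both properties.

Thus $U$ is determined by at most $2khs$ triples (copy, $j$, $u_j$). Each triple has at most $kN(2Ns/\gamma+1)$ possible values. ∎

**Lemma 4.** *Let $D=D(\omega)$ be random, and fix $0<\varepsilon\le B$, $\mu\ge0$ and $k_0\le\infty$. Suppose that on an event $G$, the matrix has spread $B$ and distinct row sums, and $\mu_0\le\mu$. Suppose also that for each set $U$ of at most $k_0$ rows there is a measurable map $T_U$ with the following properties.*

*(A1) $\mathbb P(\omega\in G,\ T_U\omega\in E)\le2^{|U|}\,\mathbb P(E)$ for every event $E$.*

*(A2) For $\omega\in G$, after adding a constant to each column, the changes $e_{ij}$ of the finite entries from $\tilde D(\omega)$ to $\tilde D(T_U\omega)$ satisfy*
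$$|e_{ij}|\le\varepsilon/10+f_{0j}\ \ (i\notin U),\qquad e_{ij}\le-\varepsilon+f_{ij}\ \ (i\in U),$$
*for some nonnegative vectors $f_0,f_i$ of $\ell_q$ norm at most $\mu$.*

*Then, with probability at least $\mathbb P(G)-1/(MN)$, every solution for every $\lambda>0$ with $100\mu B/\varepsilon\le\lambda\le BN^{1/q}$ satisfies*
$$K(Z)\le C\,\kappa_B(Z)\,(B/\varepsilon)^2\log^3(2MNB/\varepsilon),$$
*provided that the right side is at most $k_0$.*

*Proof.* Scale so that $B=1$. If $\|Z\|_{1,\infty}=1$, all columns of $Z$ are equal. The penalty is then $\lambda N^{1/p}$, so only the row of smallest sum is used and $K(Z)=1$. Assume from now on that $\|Z\|_{1,\infty}>1$.

*Step 1: a short list.* Given a matrix $D'$, call $U$ *$s$-separable* if it is counted in Lemma 3, with margin $\varepsilon/5$, for

$$a_{ij}=\min_{l\in S}d'_{lj}-d'_{ij}-b-\varepsilon/5.$$

Here $S$ is any set of at most $s$ rows with finite column minima, $b\in\{0,1\}$, and the level is any power of $1+\varepsilon/20$ in $[\varepsilon/4,2N]$. Adding constants to columns does not affect this notion. For $s\le CN\log(2N)$, every matrix has at most $e^{k_s}$ such sets, where

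$$k_s=\lceil Cs\varepsilon^{-2}\log^2(2MN/\varepsilon)\rceil.$$

*Step 2: improved representatives are on the list.* Let $\omega\in G$, and take $\tilde\alpha,S,b,u,s$ from Lemma 2. Let $U\subseteq\mathcal R(Z)\setminus S$ have at most $k_0$ elements, and let $D'=\tilde D(T_U\omega)$. Since $S$ avoids $U$, the minimum over $S$ in column $j$ moves by at most $\varepsilon/10+f_{0j}$. Hence

$$u+a_i\le\tilde\alpha-\tilde d_i+2f_0\quad(i\notin U),$$
$$u+a_i\ge\tilde\alpha-\tilde d_i+0.7\varepsilon\mathbf 1-f_0-f_i\quad(i\in U).$$

Recall that $\mu\le\varepsilon\lambda/100$. Off $U$, we get $\|(u+a_i)_+\|_q\le(1+0.02\varepsilon)\lambda$. On $U$, we use $\tilde\alpha_j-\tilde d_{ij}\le2$ to get

$$\|(u+a_i)_+\|_q\ge(1+0.35\varepsilon)(\lambda-\mu)-2\mu\ge(1+0.31\varepsilon)\lambda.$$

This norm is also at least $0.7\varepsilon-2\mu$, because $\tilde\alpha-\tilde d_i$ has a positive entry. So the bounds with factors $1+0.02\varepsilon$ and $1+0.31\varepsilon$ remain true when $\lambda$ is replaced by $\max(\lambda,\varepsilon/4)$. Round the upper bound up to a power of $1+\varepsilon/20$. The remaining margin is at least $\varepsilon/5$, so $U$ is $s$-separable in $D'$.

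*Step 3: double counting.* Fix $s$ with $k=k_s\le k_0$. Let $X_s(\omega)$ count the sets $U$ of size $k$ that are $s$-separable in $\tilde D(T_U\omega)$. By (A1) and Step 1,

$$\mathbb E[1_GX_s]\le2^k\sum_U\mathbb P\big(U\text{ is $s$-separable in }\tilde D(\omega)\big)\le(2e)^k.$$

If a solution with this value of $s$ has $K(Z)\ge s+20k$, Step 2 gives $X_s\ge\binom{20k}{k}\ge20^k$. On $G$, this has probability at most $(e/10)^k\le e^{-k}$. Finally, $\sum_se^{-k_s}\le1/(MN)$ and $s\le C\kappa_B(Z)\log(2N)$. ∎

### B. Upper Bounds

**Proof of Theorem 1.** Let $\xi^*=\max_i\xi_i$. A row with $\varepsilon\xi_i<\varepsilon\xi^*-1$ is worse in every column than the row attaining $\xi^*$. Moving its mass to that row lowers the objective, so it is never a representative. Hence $D$ has spread $2$.

(a) Let $T_U$ add $\log2$ to $\xi_i$ for $i\in U$. The exponential density gives (A1). Condition (A2) holds with $\varepsilon\log2$ in place of $\varepsilon$ and $\mu=0$. The row sums are almost surely distinct, so Lemma 4 applies in the plain case.

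(b) Fix $i$ and condition on the other offsets. Let $Z^0,\alpha$ be a primal and a dual solution of the problem without row $i$. Let $V(s)$ be the optimal value when row $i$ is $\bar d_i-s\mathbf 1$. Define $s_i$ by

$$\|w\|_2=\lambda,\qquad w=(\alpha-\bar d_i+s_i\mathbf 1)_+.$$

For $s\le s_i$, the vector $\alpha$ remains dual optimal, so $V(s_i)=\mathbf 1^\top\alpha$. By Lemma 1, row $i$ is zero in every solution when $s<s_i$.

In the reduced problem, Lemmas 1 and 2(a) give $m_j\le\alpha_j\le m_j+4$, and the $m_j$ differ by at most $1$. Thus $w_{lj}\le4$ for $l\ne i$, and the entries of $w$ differ by at most $6$. Since $\lambda\le\sqrt N$, all entries of $w$ are at most $7$.

Let $s>s_i$ and $h=\min(s-s_i,1)$. Give row $i$ the vector $\zeta=hw/28$, whose entries are at most $h/4$, and multiply column $j$ of $Z^0$ by $1-\zeta_j$. We use

$$\|z-v\|_2\le\|z\|_2-\frac{\langle z,v\rangle}{\|z\|_2}+\frac{\|v\|_2^2}{2\|z\|_2}\qquad\text{and}\qquad\frac{\lambda z^0_l}{\|z^0_l\|_2}=w_l.$$

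They show that the contribution of the old rows changes by at most

$$\sum_{l,j}z^0_{lj}\big(-\zeta_j(d_{lj}+w_{lj})+\tfrac12w_{lj}\zeta_j^2\big)\le-\langle\alpha,\zeta\rangle+2\|\zeta\|_2^2.$$

The new row contributes $\langle\alpha,\zeta\rangle-(s-s_i)\|\zeta\|_1$. Also $2\|\zeta\|_2^2\le h\|\zeta\|_1/2$ and $\|\zeta\|_1\ge h\lambda^2/196$. Therefore

$$V(s)\le V(s_i)-(s-s_i)h\lambda^2/392.$$

Any solution at $s$ satisfies $V(s_i)\le V(s)+(s-s_i)\|z_i\|_1$, so $\|z_i\|_1\ge h\lambda^2/392$. Since $\sum_i\|z_i\|_1=N$,

$$\sum_i\min\{(\varepsilon\xi_i-s_i)_+,1\}\le392N/\lambda^2.$$

The threshold $s_i$ is independent of $\xi_i$. By memorylessness, the $i$-th term has expectation at least $\frac\varepsilon2\mathbb P(\varepsilon\xi_i\ge s_i)$. Every representative has $\varepsilon\xi_i\ge s_i$, which proves (b). ∎

**Proof of Theorem 3.** We have $r\ge L$. By the Hanson–Wright inequality and Gaussian tails, the following hold for all $i\ne j$ and $k\in\{1,2,3\}$ on an event $G$ of probability at least $1-1/(2N)$:

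$$|g_i^\top\Sigma^kg_i-\operatorname{tr}\Sigma^k|,\ |g_i^\top\Sigma^kg_j|\le C\sqrt{rL},\qquad|\langle\Sigma^{k-1/2}g_i,\bar x_i-\bar x_j\rangle|\le C\Delta\sqrt L.$$

On $G$, all off-diagonal entries equal $2\operatorname{tr}\Sigma+O(B)$. In the square case, $D$ thus has spread $CB$, and $\mu_0\le\mu:=C(\operatorname{tr}\Sigma+\Delta^2)$. The row sums are almost surely distinct, since their differences are nonconstant polynomials in the $g_i$.

Let $t=c/\sqrt{rL}$, and let $T_U$ replace $g_i$ by $(I-t\Sigma)g_i$ for $i\in U$. With $\varphi$ the standard Gaussian density, on $G$ we have

$$\log\frac{\varphi((I-t\Sigma)g_i)\det(I-t\Sigma)}{\varphi(g_i)}\ge t(g_i^\top\Sigma g_i-\operatorname{tr}\Sigma)-t^2r-\frac{t^2}2g_i^\top\Sigma^2g_i\ge-\log2$$

if $c$ is small. A change of variables gives (A1).

The point $x_i$, for $i\in U$, moves by $-t\Sigma^{3/2}g_i$. On $G$,

$$\langle x_i-x_j,\Sigma^{3/2}g_i\rangle=r+O(\sqrt{rL}+\Delta\sqrt L),\qquad\|\Sigma^{3/2}g_i\|_2^2\le Cr.$$

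So each off-diagonal entry changes by

$$-2tr\,(1_U(i)+1_U(j))+O\big(t\sqrt{rL}+t\Delta\sqrt L+t^2r\big).$$

Put $\varepsilon=tr$. By the assumption on $r$, the error is at most $\varepsilon/20$. The term $1_U(j)$ is constant in its column. Thus (A2) holds with all $f_i=0$, and $B/\varepsilon=\Gamma/c$. Lemma 4 gives the bound when $\Gamma\le N$, and otherwise the bound is trivial. If $r\ge CL$ and $\Delta^4\le rL$, the assumption on $r$ holds and $\Gamma\le2L$.

For the unsquared distances in Remark 1, the map $d\mapsto\sqrt{8d\operatorname{tr}\Sigma}$ has derivative in $[0.99,1.01]$ on the range of the off-diagonal entries. The error in (A2) therefore stays below $\varepsilon/10$, and the same proof applies. ∎

**Proof of Theorem 4(a).** Let $L=\log N$. The bound $\mathbb P(\|x_i\|\le\rho)\le(e\rho^2/n)^{n/2}$ is at most $N^{-1-\eta/5+o(1)}$ at $\rho=L^{\eta/10}$. So with high probability, all norms lie in $[L^{\eta/10},2L]$.

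Call $j$ *exceptional for $i$* if $\langle x_i,x_j\rangle>\|x_i\|^2/2$. Given such an $x_i$, each $j\ne i$ is exceptional with probability at most $\exp(-L^{\eta/5}/8)$. By Hoeffding's inequality, with high probability every row has at most $NL^{-100}$ exceptional columns. Let $G$ be the intersection of these events with the almost sure event that the row sums are distinct.

Let $t=1/(2n)$, and let $T_U$ multiply $x_i$ by $1-t$ for $i\in U$. This increases the density and has Jacobian at least $1/2$ per point, so (A1) holds.

On $G$, all entries of $D$, before and after, lie in $[0,B]$ with $B=16L^2$. Entries with $i,j\notin U$ do not change. If $i\in U$ and $j\notin U$ is not exceptional, the change is

$$-(2t-t^2)\|x_i\|^2+2t\langle x_i,x_j\rangle\le-(t-t^2)\|x_i\|^2\le-t.$$

Take $k_0=\sqrt N$ and $f_0=B\,1_U$. Let $f_i$ equal $2B$ on $U$ and on the exceptional columns of $i$, and zero elsewhere. Then (A2) holds with $\varepsilon=t$ and $\mu=N^{1/q}L^{-40}$.

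For large $N$, we have $\mu_0\le\mu$ and $100\mu B/\varepsilon\le\lambda$. Finally, $\kappa_B\le(B/\ell)^2$ and $B/\varepsilon\le32L^4$, so Lemma 4 gives $K(Z)\le C_\ell L^{15}$. ∎

### C. Lower Bounds

From here on, norms and inner products of vectors indexed by the targets are taken with respect to the uniform probability on $\{1,\dots,N\}$. For $\lambda=\ell N^{1/q}$, the objective divided by $N$ is

$$J(Z)=\sum_i\big(\ell\nu_i+\langle d_i,z_i\rangle\big),\qquad\nu_i=\|z_i\|_p.$$

**Proof of Theorem 2.** Let $M\in[\varepsilon^{-2},2\varepsilon^{-2}]$ be a power of two. Index the rows by $\mathbb F_M$ and the columns by the polynomials of degree at most three over $\mathbb F_M$. The first bit of the value of a random polynomial at $i$ gives uniform, four-wise independent signs $\sigma_i$. Put $\bar d_i=(1-\sigma_i)/2$, and let $J$ refer to $\bar D$.

With probability at least $1-1/M$, all $\xi_i\le2\log M$. Every solution of the perturbed problem then satisfies

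$$J(Z)\le\min J+2\varepsilon\log M. \tag{6}$$

Write $K=K(Z)$ and $k=\sum_i\nu_i\ge1$.

*Case of $p=\infty$.* A column costs at least $Y_+$, where $Y=1-k/2-\frac12\sum_i\nu_i\sigma_i$. Hence

$$J(Z)\ge k/4+\mathbb EY_+=\tfrac12+\tfrac12\mathbb E|Y|.$$

We have $\mathbb EY^4\le3(\mathbb EY^2)^2$ and $\mathbb EY^2\ge(1-k/2)^2+k^2/(4K)\ge1/(K+1)$. By Hölder's inequality, $\mathbb E|Y|\ge(3K+3)^{-1/2}$.

On the other hand, cap every entry at $2/M$ and fill the rows of zero cost first. This gives $\min J\le\frac12+\frac12M^{-1/2}$. Now apply (6).

*Case of $p=2$.* Let $v_i=(1+\sigma_i)/\sqrt2$, a unit vector. Identity (5) with $\alpha=\frac{\sqrt2}4\mathbf 1$ and the Cauchy–Schwarz inequality give

$$J(Z)-\frac{\sqrt2}4\ge\sum_{i\in\mathcal R(Z)}\frac{\|z_i-\nu_iv_i\|_2^2}{8\nu_i}\ge\frac{\|\mathbf 1-\sum_i\nu_iv_i\|_2^2}{8k}\ge\frac{\sum_i\nu_i^2}{16k}\ge\frac1{16K}.$$

For an upper bound, spread each column evenly over its rows of zero cost, or over all rows if there are none. With $a=M^{-1}\sum_i\sigma_i$, each column satisfies

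$$M\sum_iz_{ij}^2\le2(1-a+a^2-a^3)+Ma^4.$$

The right side has mean at most $2+5/M$, so $\sum_i\nu_i\le\sqrt{2+5/M}$. The encoding cost is $\mathbb P(a=-1)\le3/M^2$. Thus $\min J\le\sqrt2/4+C/M$, and (6) gives the claim.

Without offsets, the last term of (6) is absent, and both cases give $K\ge cM$. ∎

To prove Theorem 4(b), we solve the problem for the Gaussian distribution itself and show that few representatives cannot imitate that solution. Constants may now depend on $\ell$.

Let $y$ be standard Gaussian in $\mathbb R^n$, and let $c_x(y)=\|x\|^2-2\langle x,y\rangle$. This differs from the squared distance by a column constant. Given a function $\beta(y)$, put $w_x=(\beta-c_x)_+$ and $\zeta_x=(w_x/\ell)^{q-1}$. For $q=1$, we read $t_+^0$ as the indicator of $t>0$. Let

$$\mathcal T=\{y:|\,\|y\|/\sqrt n-1|\le n^{-1/4}\},$$

so that $\mathbb P(y\notin\mathcal T)\le2e^{-c\sqrt n}$.

**Lemma 5.** *There are constants $0<\rho_0<\rho_1$ and $n_0$ with the following property. For $n\ge n_0$, there are a rotation-invariant measure $\nu$ on $\mathcal A=\{\rho_0\le\|x\|\le\rho_1\}$, of mass $|\nu|\in[1,C]$, and a radial function $\beta$ with $|\beta(y)|\le C(1+\|y\|)$, such that:*

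*(i) $\|w_x\|_{L^q}\le\ell$ for $x\in\mathcal A$, and $\|w_x\|_{L^q}\le3\ell/4$ for $x\notin\mathcal A$;*

*(ii) $\int\zeta_x(y)\,d\nu(x)=1$ for almost all $y$, and $\mathbb E\beta=\ell|\nu|+\int\mathbb E[\zeta_xc_x]\,d\nu(x)$;*

*(iii) $-C\le\beta\le-1/16$ almost everywhere on $\mathcal T$.*

*Proof.* Let $g$ be a standard normal variable. Choose $\rho_0<\sqrt{2/\pi}<\rho_1$ so that $\|(2\rho g-\rho^2)_+\|_{L^2}\le\ell/2$ for all radii $\rho\notin[\rho_0,\rho_1]$. Choose $A_0>0$ with $\|(g^2-A_0)_+\|_{L^2}\le\ell/2$, and let $A=2+2A_0/\ell$. Consider

$$\mathcal L(\nu,\beta)=\mathbb E\beta+\frac\ell q\int\big(1-\mathbb E(w_x/\ell)^q\big)\,d\nu(x).$$

Here $\nu$ ranges over rotation-invariant measures on $\mathcal A$ of mass in $[1,A]$, and $\beta$ over radial functions with $|\beta(y)|\le b(y):=\rho_1^2+2\rho_1\|y\|+1$. Both sets are convex and weakly compact. The function $\mathcal L$ is affine and continuous in $\nu$, and concave and weakly upper semicontinuous in $\beta\in L^2$. By the minimax theorem [18], it has a saddle point $(\nu,\beta)$, minimal in $\nu$ and maximal in $\beta$. Let $v$ be its value.

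*The value is negative.* Let $\nu^0$ be uniform of mass $2$ on the sphere of radius $\sqrt{2/\pi}$, and let $\chi_x=1\{\langle x,y\rangle>0\}$. Then $\int\chi_x\,d\nu^0=1$. Young's inequality gives $\chi_x(\beta-c_x)\le\frac\ell q(w_x/\ell)^q+\frac\ell p$. Integrating,

$$v\le\mathcal L(\nu^0,\beta)\le-2/\pi+2\ell<-1/8.$$

*Optimality in $\beta$.* For almost every $y$, the number $\beta(y)$ maximizes a concave function on $[-b(y),b(y)]$ with derivative $1-\int\zeta_x(y)\,d\nu$. This function is differentiable even for $q=1$, because $c_x(y)$ has no atoms under $\nu$. The derivative is $1$ at the left endpoint and at most $0$ at the right endpoint. It therefore vanishes at $\beta(y)$, which is the first part of (ii).

*Optimality in $\nu$.* The measure $\nu$ is carried by the points where $\mathbb E(w_x/\ell)^q$ attains its maximum $m$ over $\mathcal A$. From $\beta=\int\zeta_x(c_x+w_x)\,d\nu$, we obtain

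$$v=\int\mathbb E[\zeta_xc_x]\,d\nu+\ell|\nu|(1/q+m/p).$$

If $m<1$, then $|\nu|=1$. For $q=2$, this contradicts $1=\int\mathbb E\zeta_x\,d\nu\le\sqrt m$. For $q=1$, it forces $\zeta_x=1$ almost everywhere, which gives $v>0$.

If $m>1$, then $|\nu|=A$. Since $c_x\ge-\langle x/\|x\|,y\rangle^2$,

$$\mathbb E[\zeta_xc_x]\ge-A_0\,\mathbb E\zeta_x-\tfrac\ell2\|\zeta_x\|_{L^2}.$$

Also $\|\zeta_x\|_{L^2}\le1/q+m/p$, so $v\ge-A_0+\ell A/2>0$, again a contradiction.

Hence $m=1$ and $v=\mathbb E\beta$. This proves (ii) and the first part of (i).

*Bounds on $\beta$.* We have $\mathbb E[\beta^2;\,y\notin\mathcal T]\to0$ as $n\to\infty$. So for large $n$, some $y_0\in\mathcal T$ satisfies (ii) and $\beta_0:=\beta(y_0)\le-1/10$. By rotation invariance, it suffices to consider $y=sy_0\in\mathcal T$, where $s=1+O(n^{-1/4})$. Suppose that $\beta(y)>-1/16$. Then, for all $x\in\mathcal A$,

$$\beta(y)-c_x(y)\ge s(\beta_0-c_x(y_0))+1/50.$$

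For $q=1$, the law of $c_x(y_0)$ under $\nu$ has as its support an interval containing $[\beta_0,0]$. Hence $\int\zeta_x(y)\,d\nu>1$.

For $q=2$, note that $w_x(y_0)\le2|\langle x,y_0\rangle|$ and $\int\langle x,y_0\rangle^2d\nu\le C$. By (ii) and Cauchy–Schwarz, $\nu\{w_x(y_0)>0\}\ge c$. Hence $\int\zeta_x(y)\,d\nu\ge s+c>1$ for large $n$.

Both conclusions contradict (ii), so $\beta\le-1/16$ almost everywhere on $\mathcal T$. There we also have $\zeta_x(y)\le C\langle x,y\rangle^2/|\beta(y)|$, and integrating gives $|\beta(y)|\le C$. This proves (iii).

Finally, for $x\notin\mathcal A$ and large $n$, we have $\|w_x\|_{L^q}\le\|\beta_+\|_{L^2}+\ell/2\le3\ell/4$. ∎

**Lemma 6.** *Let $n\ge4$ and $q\in\{1,2\}$. Let $v_1,\dots,v_K\in\mathbb R^n$ be unit vectors, let $b_i\ge0$, and let $1/(8\sqrt n)\le h_i\le1/2$. Put*
$$F(\theta)=\sum_ib_i(\langle v_i,\theta\rangle-h_i)_+^{q-1}.$$
*For $\theta$ uniform on the unit sphere, $\mathbb P(|F(\theta)-1|\ge\tau)\ge\tau$, where $\tau=e^{-Cn}K^{-2}$.*

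*Proof.* If $\sum_ib_i<1/2$, the claim is clear. Otherwise, let $b_1=\max_ib_i\ge1/(2K)$.

Let $(a,f)$ be a uniform orthonormal pair. Put $\theta_\pm=\sqrt{1-s^2}\,a\pm sf$, where $s=e^{-C_2n}/K$ and $C_2$ is large. Each of $a,\theta_+,\theta_-$ is uniform on the sphere. Let $E$ be the event

$$|\sqrt{1-s^2}\langle v_1,a\rangle-h_1|\le s/8,\qquad1/4\le\langle v_1,f\rangle\le1/2.$$

Two coordinates of a uniform unit vector have density $\frac{n-2}{2\pi}(1-\|z\|^2)^{(n-4)/2}$. Hence $\mathbb P(E)\ge se^{-C_1n}$, with $C_1$ independent of $C_2$.

*Case of $q=2$.* On $E$, the first term of $F$ has second difference at least $b_1s/8$ along the chord from $\theta_-$ to $\theta_+$. The other terms are convex. Replacing the midpoint of the chord by $a$ changes $F$ by at most $Kb_1s^2$. So

$$F(\theta_+)+F(\theta_-)-2F(a)\ge b_1s/16.$$

At one of the three points, $|F-1|\ge b_1s/64$, which proves the claim.

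*Case of $q=1$.* On $E$, passing from $\theta_-$ to $\theta_+$ switches the first term on. Suppose that it also switches term $i$ off. Then $\langle v_i,f\rangle<0$, so $\|v_1-v_i\|\ge1/4$. Moreover,

$$|\langle v_1,a\rangle-h_1|\le2s,\qquad|\langle v_i,a\rangle-h_i|\le2s, \tag{7}$$

so $\|v_1+v_i\|\ge h_1+h_i-4s\ge1/(8\sqrt n)$. The sine of the angle between $v_1$ and $v_i$ is therefore at least $1/(64\sqrt n)$.

For such a pair, (7) confines the projection of $a$ to a parallelogram of area $O(s^2\sqrt n)$. This has probability at most $Cn^{3/2}s^2$. The sum over $i$ is at most $\mathbb P(E)/2$ when $C_2$ is large. So with probability at least $\mathbb P(E)/2$, we have $F(\theta_+)-F(\theta_-)\ge b_1$, and then $|F-1|\ge b_1/2$ at one of the two points. ∎

**Proof of Theorem 4(b).** Take $\nu$ and $\beta$ from Lemma 5. Put $\beta_j=\beta(x_j)$ and $c_{ij}=c_{x_i}(x_j)$, and define $J$ with $c_{ij}$ in place of $d_{ij}$. Let $w_i$ and $\zeta_i$ be the vectors of values of $w_{x_i}$ and $\zeta_{x_i}$ on the sample. Let $\delta=N^{-\eta/11}$.

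We write $a\lesssim b$ for $a\le N^{o(1)}b$. The assumption on $n$ gives $e^{Cn}\lesssim1$ and $n^{n/2}\le N^{1-\eta/2}$. With high probability, all sample norms are at most $\log N$. Truncation at this radius changes the expectations below by $N^{-\omega(1)}$, so Hoeffding's inequality applies with ranges $N^{o(1)}$.

*Step 1: the sample attains the value of the distribution.* Let $m=\lceil N^{\eta/5}\rceil$, and cut $\mathcal A$ into $m$ shells of equal width. Each has Gaussian measure at least $m^{-1}e^{-Cn}n^{-n/2}$, so its expected number of sample points is at least $N^{3\eta/10-o(1)}$. With high probability, every shell contains at least $m$ points.

We generate the sample by a coupling. Draw Gaussian points $x^0_1,\dots,x^0_N$ and, independently, $\tilde x_1,\dots,\tilde x_m$ from $\nu/|\nu|$. If every shell contains $m$ of the $x_j^0$, match each $\tilde x_a$ to a distinct $x^0_{i(a)}$ in its shell, looking only at norms. Then give $x^0_{i(a)}$ the direction of $\tilde x_a$. Given the norms, all directions are independent and uniform. So the resulting points $x_j$ are again a Gaussian sample, and $\|x_{i(a)}-\tilde x_a\|\le C/m$.

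Set $z_{i(a)j}=\frac{|\nu|}m\zeta_{\tilde x_a}(x_j^0)$, with all other rows zero. Apply Hoeffding's inequality over $a$ and over $j$, together with Lemma 5(i) and (ii). Up to errors $\lesssim m^{-1/2}$, with high probability:

- every column sums to one;
- $\sum_i\|z_i\|_p\le|\nu|$;
- $N^{-1}\sum_{a,j}z_{i(a)j}\,c_{\tilde x_a}(x^0_j)=\int\mathbb E[\zeta_xc_x]\,d\nu$.

Replacing $c_{\tilde x_a}(x_j^0)$ by $c_{i(a)j}$ costs $\lesssim1/m+m/N$. After normalizing the columns, we conclude that $\min J\le\mathbb E\beta+\delta$.

*Step 2: every solution gives an approximate partition of unity.* We apply Hoeffding's inequality, conditionally on $x_i$ for statements about row $i$. With high probability,

$$|\langle\beta,\mathbf 1\rangle-\mathbb E\beta|\le\delta,\qquad\|w_i\|_q\le\|w_{x_i}\|_{L^q}+\delta\quad\text{for all }i.$$

For $x\in\mathcal A$, the variable $c_x(y)$ has density at most $C\sqrt n/\|y\|$ given $\|y\|$. So, also with high probability, each row with $x_i\in\mathcal A$ has $|\beta_j-c_{ij}|\le\sqrt\delta$ in at most a fraction $C\sqrt\delta$ of the columns.

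Let $Z$ be a solution. Since $J(Z)\le\mathbb E\beta+\delta$ and $|c_{ij}|\lesssim1$, we have $\sum_i\nu_i\lesssim1$. The gaps

$$\gamma_i=(\ell+\delta)\nu_i-\langle z_i,\beta-c_i\rangle$$

are nonnegative by Hölder's inequality, and Step 1 gives $\sum_i\gamma_i\lesssim\delta$. If $x_i\notin\mathcal A$, Lemma 5(i) gives $\|z_i\|_1\le\nu_i\le4\gamma_i/\ell$. If $x_i\in\mathcal A$, then

$$\|z_i-\nu_i\zeta_i\|_2^2\le2\nu_i\gamma_i/\ell+(\nu_i\delta/\ell)^2\qquad(q=2),$$
$$\big\langle|z_i-\nu_i\zeta_i|,\,|\beta-c_i|\big\rangle=\nu_i\|w_i\|_1-\langle z_i,\beta-c_i\rangle\le\gamma_i\qquad(q=1).$$

In both cases, $\|z_i-\nu_i\zeta_i\|_1\le C(\gamma_i/\sqrt\delta+\nu_i\sqrt\delta)$. Since $\sum_iz_i=\mathbf 1$, the function $H=\sum_{i:x_i\in\mathcal A}\nu_i\zeta_{x_i}$ satisfies

$$\frac1N\sum_j|H(x_j)-1|\lesssim\sqrt\delta=N^{-\eta/22}. \tag{8}$$

*Step 3: few representatives cannot do this.* Suppose that $K(Z)\le K_0:=\lceil N^{\eta/100}\rceil$. On almost every sphere in $\mathcal T$, the function $H$ has the form in Lemma 6, with

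$$h_i=\frac{\|x_i\|^2-\beta(y)}{2\|x_i\|\,\|y\|}\in\Big[\frac1{8\sqrt n},\frac C{\sqrt n}\Big]$$

by Lemma 5(iii). For $n_0$ large, it follows that $\mathbb P(|H(y)-1|\ge\tau)\ge\tau/2$, where $\tau=e^{-Cn}K_0^{-2}$.

Fix $K_0$ indices and condition on their points. As the weights vary, the sets $\{|H-1|\ge\tau\}$ are unions of two halfspaces in $K_0$ fixed features. They form a class of VC dimension $O(K_0)$. Apply the VC inequality to the remaining points, and take a union bound over the at most $N^{K_0}$ index sets. With high probability, all empirical frequencies of such sets are within $N^{o(1)}\sqrt{K_0/N}=o(\tau)$ of their probabilities.

The left side of (8) is then at least $\tau^2/4=N^{-\eta/25-o(1)}$, which contradicts (8) for large $N$. Hence every solution has $K(Z)>K_0$. ∎
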